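# EXACT STEP CONDITIONS FOR THE SUBGRADIENT-COORDINATE METHOD IN OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

Nurminski's subgradient-coordinate method is studied for continuously differentiable dynamics, a weakly convex terminal cost and a sufficiently large penalty coefficient. For each modulus of continuity and each nonincreasing, vanishing, nonsummable sequence of steps, we find a series that converges if and only if all bounded runs, on all problems with this modulus, have only stationary limit points. A second series does the same for differentiable costs. No condition of Sard type is imposed. No prescribed vanishing, nonsummable sequence serves all continuously differentiable problems, but an adaptive rule serves all weakly convex ones, even without boundedness.

## 1. INTRODUCTION

Let the state $x(t)\in E^n$ be steered from a given $x(0)$ by controls $u(t)\in E^m$ according to
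$$x(t+1)=g(x(t),u(t)),\qquad t=0,\dots,T-1. \tag{1}$$
We write $x_u=(x_u(1),\dots,x_u(T))$ for the trajectory produced by $u=(u(0),\dots,u(T-1))$. The Euclidean norm is $\|\cdot\|$, the maximum norm is $|\cdot|$, and $*$ denotes transposition. The problem is the unconstrained minimization of
$$J(u)=f(x_u(T)). \tag{2}$$

Nurminski [1] replaced (1), (2) by the exact penalty function
$$\Phi_\lambda(x,u)=f(x(T))+\lambda\max_t|x(t+1)-g(x(t),u(t))|. \tag{3}$$
His method moves the control against the shortest subgradient of (3) and then recomputes the trajectory. Theorem 2 of [1] assumes continuously differentiable data, a bounded run and step multipliers with
$$\rho_k>0,\qquad \rho_k\to0,\qquad \sum\rho_k=\infty. \tag{4}$$
It asserts that all limit points are optimal. This cannot hold in general, since a run started at a nonoptimal stationary control never moves. The proof tacitly assumes that stationary controls are optimal. For general nonlinear systems, the question is whether the limit points are stationary.

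Convergence theorems under (4) alone, from [3] to [4,5], assume at least that the stationary values contain no interval. This Sard condition is automatic for semialgebraic functions, where steps $1/k$ even give convergence of bounded sequences [6,7]. Without it, stationarity is known for the "essential" limit points [8], and there are counterexamples in broad classes of nonsmooth Lipschitz functions [9,10].

The Sard condition can be dropped in some more regular cases. These include Lipschitz gradients [11] and, with an additional summability condition, Hölder gradients, by the descent estimate used in [12]. It can also be dropped for weakly convex functions with a quadratic residual when $\sum\rho_k^2<\infty$ [13,14].

We determine exactly when it can be dropped, for bounded runs and nonincreasing steps, for every modulus of weak convexity or smoothness. For example, take $\rho_k=(k+1)^{-\beta}$ with $0<\beta\le1$, and dynamics with an $\alpha$-Hölder derivative.

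- For weakly convex costs with a residual of order $1+\alpha$, stationarity is guaranteed if and only if $\beta>(1+\alpha)/(1+3\alpha)$.
- For costs with an $\alpha$-Hölder gradient, it is guaranteed if and only if $\beta>(1-\alpha)/(1+\alpha)$.

To our knowledge, the sufficient condition for general weakly convex costs and both necessary conditions are new. The counterexamples are runs of the ordinary gradient method, so the criteria are also exact for the ordinary gradient and subgradient methods.

Section 2 gives the explicit form of the method for large $\lambda$. Section 3 collects estimates and constructions. The main theorem is proved in Section 4. Section 5 treats particular step sequences and an adaptive rule.

## 2. THE SHORTEST SUBGRADIENT OF THE PENALTY FUNCTION

Let $g$ be continuously differentiable and $f$ locally Lipschitz, with Clarke subdifferential $\partial f$. Let $S(u)$ be the derivative of $u\mapsto x_u$ and $S_T(u)$ that of $u\mapsto x_u(T)$. Put
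$$H(u)=I+S(u)^*S(u),\qquad D(u)=\{S_T(u)^*\xi:\ \xi\in\partial f(x_u(T))\}. \tag{5}$$
The elements of $D(u)$ are the vectors computed by the adjoint system. The map $D$ is locally bounded and upper semicontinuous, with compact convex values. We call $u$ *stationary* if $0\in D(u)$, and then call $J(u)$ a stationary value.

Let $\Psi=(\Psi_x,\Psi_u)$ be the Jacobian of the residuals $x(t+1)-g(x(t),u(t))$ at $(x_u,u)$. Let $\hat\xi$ have $\xi$ in the position of $x(T)$ and zeros elsewhere. Adding the subdifferentials of the two terms in (3) gives the subgradient set
$$G(u)=\Big\{\hat\xi+\Psi^*\nu:\ \xi\in\partial f(x_u(T)),\ \sum_i|\nu_i|\le\lambda\Big\}.$$
The following is a quantitative form of the observation in Section 5 of [1].

**Theorem 1.** Suppose that $\|g'_x\|\le L$ along the trajectory, that $\|\xi\|\le M$ on $\partial f(x_u(T))$, and that
$$\lambda\ge\sqrt{nT}\,M(1+L+\dots+L^{T-1}). \tag{6}$$
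Then the control component of the shortest vector of $G(u)$ is $H(u)^{-1}w$, where $w$ minimizes $(w,H(u)^{-1}w)$ over $D(u)$.

*Proof.* Fix $\xi$ and leave $\nu$ unrestricted. The shortest vector $\hat\xi+\Psi^*\nu$ is the projection of $\hat\xi$ onto $\ker\Psi=\{(Sh,h)\}$. It is given by $Hh=w$ with $w=S_T^*\xi$, and its squared length is $(w,H^{-1}w)$.

Its multiplier satisfies $\|\Psi_x^*\nu\|\le\|\Psi^*\nu\|\le M$. Now $\Psi_x=I-Q$ with $\|Q\|\le L$ and $Q^T=0$, where $T$ is the horizon. Hence $\|\nu\|\le M(1+\dots+L^{T-1})$, and by (6) the projection belongs to $G(u)$. It remains to minimize over $\xi$. Q.E.D.

We therefore study the iteration
$$u^{k+1}=u^k-\rho_kH(u^k)^{-1}w^k,\qquad w^k\in D(u^k), \tag{7}$$
and call any sequence satisfying (7) a *run*. The positive results hold for every choice of $w^k$. In the counterexamples each $D(u^k)$ is a single point, so they apply to the shortest subgradient.

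## 3. SOME THEORY OF WEAKLY CONVEX FUNCTIONS

A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Put
$$\Omega(r)=r\omega(r),\qquad s=\Omega^{-1}.$$
Since $\omega(r)/r$ is nonincreasing, for $a\ge1$ we have
$$a\Omega(r)\le\Omega(ar)\le a^2\Omega(r),\qquad \sqrt a\,s(\tau)\le s(a\tau)\le a\,s(\tau). \tag{8}$$
Also $r\le C\omega(r)$ on bounded intervals. Constants denoted by $C$ may change from line to line but never depend on iteration indices.

**Definition.** A map is *$\omega$-smooth* if on each bounded set its derivative has modulus of continuity $C\omega$. A locally Lipschitz function $f$ is *$\omega$-weakly convex* if on each bounded set
$$f(y)\ge f(x)+(\xi,y-x)-C\Omega(\|y-x\|)\qquad\text{for all }\xi\in\partial f(x). \tag{9}$$
The class $\mathcal W(\omega)$ consists of the problems, of all dimensions and horizons, with $\omega$-smooth $g$ and $\omega$-weakly convex $f$. In its subclass $\mathcal S(\omega)$ the function $f$ is also $\omega$-smooth.

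This is the weak convexity of [1,2] with the size of the residual made explicit. A bounded function that tends to zero at zero is majorized by a modulus. Applying this on each ball and summing with small weights shows that every problem with continuously differentiable $g$ and weakly convex $f$ lies in some $\mathcal W(\omega)$.

In Lemmas 1–3 the problem belongs to $\mathcal W(\omega)$. By the chain rule, $u\mapsto x_u$ is $\omega$-smooth. Hence on every ball, for $w\in D(u)$,
$$J(y)\ge J(u)+(w,y-u)-C\Omega(\|y-u\|),\qquad \|H(y)-H(u)\|\le C\omega(\|y-u\|). \tag{10}$$

Following Davis and Drusvyatskiy [13], we measure progress by a Moreau envelope. Here its parameter must depend on the step. We evaluate $H$ at the minimizing point, so that $H$ need not be differentiated. For a closed ball $B$ let
$$\varphi_\mu(u)=\min_{y\in B}\Big\{J(y)+\frac1{2\mu}\big(u-y,H(y)(u-y)\big)\Big\}.$$

**Lemma 1.** There is $C_0>0$ such that, for $u\in B$ and $0<\mu'\le\mu$,
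$$0\le J(u)-\varphi_\mu(u)\le C_0\mu,\qquad \varphi_{\mu'}(u)-\varphi_\mu(u)\le C_0(\mu-\mu'). \tag{11}$$
Moreover, let $u^+=u-\rho'H(u)^{-1}w$ with $w\in D(u)$ and $0<\rho'\le\rho$. If $C_0\mu\le s(\rho)/\omega(s(\rho))$, then
$$\varphi_\mu(u^+)\le\varphi_\mu(u)-\frac{\rho'}\mu\big(J(u)-\varphi_\mu(u)-C_0\rho\big). \tag{12}$$

*Proof.* On $B$, let $\ell$ be a Lipschitz constant of $J$ and $\Lambda$ a bound for $\|H\|$. Let $y$ attain the minimum in $\varphi_\mu(u)$, and put $d=\|u-y\|$. Since $H\ge I$,
$$0\le J(u)-\varphi_\mu(u)\le \ell d-\frac{d^2}{2\mu}\le\frac{\ell^2\mu}2.$$
In particular $d\le2\ell\mu$. If $\mu'\ge\mu/2$, using the same $y$ gives $\varphi_{\mu'}(u)-\varphi_\mu(u)\le4\Lambda\ell^2(\mu-\mu')$. Otherwise this difference is at most $J(u)-\varphi_\mu(u)\le\ell^2(\mu-\mu')$. This proves (11).

Put $h=H(u)^{-1}w$. Using $y$ in the minimum for $u^+$ gives
$$\varphi_\mu(u^+)\le\varphi_\mu(u)-\frac{\rho'}\mu\big[(u-y,H(y)h)-C\rho\big].$$
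Both parts of (10) yield
$$(u-y,H(y)h)\ge J(u)-J(y)-C_1\Omega(d)\ge J(u)-\varphi_\mu(u)+\frac{d^2}{2\mu}-C_1\Omega(d).$$
Considering $d\le s(\rho)$ and $d>s(\rho)$ separately, we get
$$\Omega(d)\le\rho+d^2\,\frac{\omega(s(\rho))}{s(\rho)}\le\rho+\frac{d^2}{C_0\mu}.$$
This gives (12) once $C_0\ge C+2C_1$. Q.E.D.

**Lemma 2.** If $\bar u$ is not stationary, there are $\varepsilon,c,C,\bar\rho>0$ with the following property. If $u^k,\dots,u^l$ satisfy (7), lie within $\varepsilon$ of $\bar u$, and use multipliers at most $\rho\le\bar\rho$, then
$$J(u^l)\le J(u^k)-c\sum_{i=k}^{l-1}\rho_i+C\rho. \tag{13}$$

*Proof.* Let $B$ be the unit ball about $\bar u$. By separation and upper semicontinuity, there are a unit vector $e$ and $c_1>0$ such that $(w,e)\ge2c_1$ for all $w\in D(u)$ and all $u$ near $\bar u$. Apply (10) at the point $u-\tau e$. For a small $\varepsilon<1/2$ this gives
$$J(u-\tau e)\le J(u)-c_1\tau\qquad(\|u-\bar u\|\le\varepsilon,\ 0\le\tau\le\varepsilon).$$
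Taking $\tau=c_1\mu/\Lambda$ shows that $J(u)-\varphi_\mu(u)\ge2c\mu$ for small $\mu$, where $c=c_1^2/(4\Lambda)$.

Choose $\mu=C_0\rho/c$. This is allowed in (12) for small $\rho$, because $s(\rho)/\omega(s(\rho))=\rho/\omega(s(\rho))^2$. Step $i$ then decreases $\varphi_\mu$ by at least $c\rho_i$. Sum and use (11). Q.E.D.

**Lemma 3.** Assume (4), and let a subsequence $u^{k_j}$ of a run converge to a nonstationary point $\bar u$. For each small $\varepsilon>0$ there is $\delta>0$ such that, for large $j$, the run continued from $u^{k_j}$ reaches a value below $J(\bar u)-\delta$ without leaving the $\varepsilon$-ball about $\bar u$. In particular, if $J(u^k)$ converges, all limit points are stationary.

*Proof.* Let $\Gamma$ bound $\|H^{-1}w\|$ on this ball. Continue from $k_j$ until the sum of the multipliers first reaches $\varepsilon/(4\Gamma)$. For large $j$ this sum is at most $\varepsilon/(2\Gamma)$, so the run stays in the ball. By (13), the value reached is at most $J(\bar u)-c\varepsilon/(4\Gamma)+o(1)$. Q.E.D.

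The next two lemmas serve the counterexamples. The first builds a function from prescribed values and gradients.

**Lemma 4.** Let the triples $(u^k,w^k,F_k)$ be bounded, let each $u^k$ have positive distance from the set of the other $u^i$, and suppose that for all $i,j$
$$F_j\ge F_i+(w^i,u^j-u^i)-C_1\Omega(\|u^j-u^i\|). \tag{14}$$
Then there is an $\omega$-weakly convex function $F$, continuously differentiable near each $u^k$, with $F'(u^k)=w^k$. At a limit point $\bar u$, the set $\partial F(\bar u)$ lies in the convex hull of the limits of $w^k$ along subsequences with $u^k\to\bar u$.

If also $\|w^j-w^i\|\le C\omega(\|u^j-u^i\|)$, then $F$ can be taken $\omega$-smooth with compact support.

*Proof.* Put $\chi(u)=\int_0^{\|u\|}\omega(r)\,dr$. By concavity, $\chi(u)\ge\Omega(\|u\|)/2$. The gradient $\omega(\|u\|)u/\|u\|$ has modulus $3\omega$. Indeed, if $0<\|u'\|\le\|u\|$ and $d=\|u-u'\|$, its increment is at most
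$$\omega(d)+\omega(\|u'\|)\min\{2,d/\|u'\|\}\le3\omega(d).$$

Let $\mathcal K$ be the closure of the set of triples, and define
$$F(u)=\max_{(\tilde u,\tilde w,\tilde F)\in\mathcal K}\big\{\tilde F+(\tilde w,u-\tilde u)-4C_1\chi(u-\tilde u)\big\}.$$
For a maximum of a compact family whose values and gradients are jointly continuous, the Clarke subdifferential is the convex hull of the active gradients [15]. Hence $F$ satisfies (9).

Inequality (14) extends to $\mathcal K$. So for $(\bar u,\bar w,\bar F)\in\mathcal K$, the expression in braces at $u=\bar u$ is at most $\bar F-C_1\Omega(\|\bar u-\tilde u\|)$. Only triples with $\tilde u=\bar u$ are therefore active, which proves the statement about limit points. At $u^k$ all other members of the family fall short by a fixed positive amount. They are locally uniformly Lipschitz, so $F$ coincides near $u^k$ with the $k$-th member.

Under the additional hypothesis, interchanging $i$ and $j$ in (14) gives
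$$|F_j-F_i-(w^i,u^j-u^i)|\le C\Omega(\|u^j-u^i\|).$$
The Whitney–Glaeser theorem [16] states that data satisfying this bound and the assumed bound on $\|w^j-w^i\|$ are the values and gradients of an $\omega$-smooth function. Multiply that function by a smooth cutoff equal to one near the closure of $\{u^k\}$. Q.E.D.

We also need a curve of the kind underlying Whitney's function that is nonconstant on a connected set of critical points [17]. Its construction uses Assouad's device of distributing scales among several coordinates [18]. Write $e(\theta)=(\cos\theta,\sin\theta)$, and let $|\theta|_\circ$ be the distance from $\theta$ to $2\pi\mathbb Z$.

**Lemma 5.** For every modulus there is a $2\pi$-periodic curve $\gamma$ in $E^{18}$ with
$$\tfrac1{400}\,s(|\theta-\theta'|_\circ)\le\|\gamma(\theta)-\gamma(\theta')\|\le s(|\theta-\theta'|_\circ). \tag{15}$$

*Proof.* Put $b=s(1)$. The ratio $s(\tau)/\tau=1/\omega(s(\tau))$ increases continuously to infinity as $\tau\downarrow0$. Define $1=\tau_0>\tau_1>\dots$ by $s(\tau_j)=b2^j\tau_j$. By (8), $\tau_{j+1}\le\tau_j/4$. Thus $\ell_j=2^j\tau_j$ satisfies $\ell_{j+1}\le\ell_j/2$.

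Let $N_j=\lfloor1/\tau_j\rfloor$. Consider the curve whose nine planar components are $e(\theta)$ and
$$\sum_{j\equiv p\ (\mathrm{mod}\ 8)}\ell_j\,e(N_j\theta),\qquad p=0,\dots,7.$$

Suppose that $\tau=|\theta-\theta'|_\circ$ lies in $(\tau_{j+1},\tau_j]$. Then $2^j\tau\le s(\tau)/b\le2^{j+1}\tau$. The increment of the $i$-th term has length
$$2\ell_i|\sin(N_i\tau/2)|\le\min\{2^i\tau,2\ell_i\}\le8\cdot2^{-|i-j|}\,2^j\tau.$$
So the total increment is at most $25\cdot2^j\tau$. The $j$-th term contributes at least $2^j\tau/4$. The other terms of its component contribute at most $(16/255)2^j\tau$. Hence the total increment lies between $s(\tau)/(16b)$ and $25s(\tau)/b$.

For $1<\tau\le\pi$, the increment lies between $2\sin(1/2)$ and $6$, while $b\le s(\tau)\le\pi b$. The same bounds follow. Multiply the curve by $b/25$. Q.E.D.

## 4. CONVERGENCE OF THE SUBGRADIENT-COORDINATE METHOD

In the form (7) the method is as follows.

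STEP 0. Choose $u^0$ and put $k=0$.

STEP 1. Find the trajectory of $u^k$ from (1).

STEP 2. Take any subgradient $\xi$ of $f$ at the terminal state and form $w^k=S_T(u^k)^*\xi$.

STEP 3. Find $u^{k+1}$ from (7), increase $k$ by one and return to STEP 1.

Call a sequence of multipliers *reliable* for a class of problems if every bounded run on every problem of the class has only stationary limit points. Besides $s(\rho)$ we use
$$r(\rho)=\max\{r\in[0,1]:\ r\le\rho\,\omega(r)\}.$$
The inequality $r\le\rho\,\omega(r)$ holds throughout $[0,r(\rho)]$.

**Theorem 2.** Let $\omega$ be a modulus, and let $\rho_k$ be nonincreasing and satisfy (4).

(a) The sequence is reliable for $\mathcal W(\omega)$ if and only if
$$\sum_k\rho_k\,\omega(s(\rho_k))^2<\infty. \tag{16}$$

(b) It is reliable for $\mathcal S(\omega)$ if and only if
$$\sum_k\Omega(r(A\rho_k))<\infty\qquad\text{for every }A>0. \tag{17}$$

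(c) If the stationary values of a problem in $\mathcal W(\omega)$ contain no interval, then every bounded run on it has only stationary limit points, whether or not these series converge.

In all the positive statements $J(u^k)$ converges. Monotonicity is not needed in (c) or for sufficiency in (b). When (16) or (17) fails, the corresponding counterexample can be taken with $T=1$, $g(x,u)=u$ and $n=m\le24$.

Part (c) is known in essence [3,4] and is included for completeness. When all stationary controls are optimal, it gives the conclusion of [1] for (7), with $f$ allowed to be nondifferentiable.

*Proof of the positive statements.* Let $B$ be a closed ball containing the run. By Lemma 3 it suffices to show that $J(u^k)$ converges.

(a) Put $s_k=s(\rho_k)$. By (16) there are $\alpha_k\downarrow0$ with $0<\alpha_k\le1/C_0$ and $\sum\rho_k\omega(s_k)^2/\alpha_k<\infty$. For example, take a small multiple of the square root of the tail of (16). The numbers $\mu_k=\alpha_ks_k/\omega(s_k)$ decrease to zero, and
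$$\rho_k^2/\mu_k=\rho_k\,\omega(s_k)^2/\alpha_k.$$
Lemma 1 gives
$$\varphi_{\mu_{k+1}}(u^{k+1})\le\varphi_{\mu_k}(u^k)+C_0\rho_k^2/\mu_k+C_0(\mu_k-\mu_{k+1}).$$
The bounded sequence $\varphi_{\mu_k}(u^k)$ has summable increases, so it converges. By (11), so does $J(u^k)$.

(b) Put $d_k=\|u^{k+1}-u^k\|$, which is at most one for large $k$. Since $H\ge I$ and $J$ is $\omega$-smooth, for some $A$ we have
$$J(u^{k+1})-J(u^k)\le-d_k^2/\rho_k+A\,\Omega(d_k).$$
The right side can be positive only if $d_k\le r(A\rho_k)$. By (17) the increases are summable.

(c) Suppose that $\liminf J(u^k)<y<y'<\limsup J(u^k)$, where $y$ is not a stationary value. There are indices $k_j<l_j$ tending to infinity with
$$J(u^{k_j})\le y<J(u^i)\quad(k_j<i\le l_j),\qquad J(u^{l_j})>y'.$$
Along a subsequence $u^{k_j}\to\bar u$. Then $J(\bar u)=y$, so $\bar u$ is not stationary. Apply Lemma 3 in a ball on which $J<y'$. The run falls below $y$ between $k_j$ and $l_j$, a contradiction.

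*Proof of necessity.* We construct a motion along which a parameter $\theta$ of the cost keeps changing, although the sampled gradients do not register the change. This parameter then tips a double well back and forth.

By a *clock* we mean a bounded sequence $(q^k,p^k,V_k)$ with $q^{k+1}=q^k-\rho_kp^k$, together with nondecreasing numbers $\theta_k\to\infty$, such that $\theta_{k+1}-\theta_k\to0$ and, for all $i,j$,
$$\Delta_{ij}:=V_j-V_i-(p^i,q^j-q^i)\ge|\theta_j-\theta_i|_\circ-C\Omega(\|q^j-q^i\|). \tag{18}$$
The clock is *smooth* if also $\|p^j-p^i\|\le C\omega(\|q^j-q^i\|)$. Adding (18) for $(i,j)$ and $(j,i)$ and using boundedness gives
$$|\theta_j-\theta_i|_\circ\le C\|q^j-q^i\|. \tag{19}$$

**(i) A clock gives a counterexample.** This part uses only (4). Choose $0<\kappa\le1/2$ with $11\kappa\sup\rho_k\le1$. Put $P(a)=a^3-a$ and
$$\psi(a,b,\theta)=\kappa\big(a^4/4-a^2/2-a\cos\theta+b^2/2\big).$$
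Starting from $a_0=0$ and $b_0=1$, let
$$a_{k+1}=a_k-\kappa\rho_k(P(a_k)-\cos\theta_k),\qquad b_{k+1}=(1-\kappa\rho_k)b_k.$$
The first map is nondecreasing on $[-2,2]$ and moves both endpoints inward, so $|a_k|\le2$.

We claim that $P(a_k)-\cos\theta_k$ does not tend to zero. Suppose it does, and consider the indices with $\theta_k\in[(2l-1)\pi,2l\pi]$ for large $l$. Along them $\cos\theta_k$ is nondecreasing and goes from $-1+o(1)$ to $1-o(1)$. So $a_k$ goes from below $-1$ to above $1$, with increments $o(1)$. It passes near $-1/2$ and later near $1/2$. But $P(-1/2)=3/8$ and $P(1/2)=-3/8$, which contradicts the monotonicity of $\cos\theta_k$.

Now set
$$u^k=(q^k,a_k,b_k),\qquad F_k=V_k+\psi(a_k,b_k,\theta_k),$$
$$w^k=\big(p^k,\ \kappa(P(a_k)-\cos\theta_k),\ \kappa b_k\big).$$
Then $u^{k+1}=u^k-\rho_kw^k$. For $|a|\le2$, replacing $\theta_i$ by $\theta_j$ changes $\psi$ by at most $|\theta_j-\theta_i|_\circ$. The Taylor remainder of $\psi$ in $(a,b)$ is of quadratic order. Hence (18) implies (14).

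Since $b_k$ is strictly decreasing, each $u^k$ has positive distance from the others. Let $F$ be given by Lemma 4. For a smooth clock, (19) shows that the additional hypothesis of that lemma holds, so $F$ can be taken $\omega$-smooth.

By (19), the $a$-component of $w^k$ is a Lipschitz function of $u^k$. By the claim, it has a nonzero limit along some subsequence $u^{k_j}\to\bar u$. It has the same limit along every subsequence converging to $\bar u$. Lemma 4 now gives $0\notin\partial F(\bar u)$.

Take $T=1$, $g(x,u)=u$ and $f=2F$. Then $H=2I$, and $u^k$ is a bounded run with the nonstationary limit point $\bar u$.

**(ii) If (17) fails, there is a smooth clock in $E^{19}$.** Let the series diverge for $A$. Put $\theta_0=0$ and
$$r_k=\min\{r(A\rho_k),\exp(-\theta_k)\},\qquad \theta_{k+1}=\theta_k+\Omega(r_k).$$
If $\theta_k$ were bounded, $\sum\Omega(r_k)$ would still diverge, which is absurd. So $\theta_k\to\infty$ and $r_k\downarrow0$. Set
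$$q^k=(\gamma(\theta_k),\exp(-\theta_k)),\qquad p^k=(q^k-q^{k+1})/\rho_k,\qquad V_k=0.$$
By (15), $\|p^k\|\le Cr_k/\rho_k\le CA\,\omega(r_k)$.

Let $i<j$ and $d=\|q^j-q^i\|$. If $\theta_j-\theta_i\le\pi$, then $d\ge r_i/400$ by (15). Otherwise the last coordinate gives $d\ge r_i/2$. Thus both $\|p^i\|$ and $\|p^j\|$ are at most $C\omega(d)$. Also $|\theta_j-\theta_i|_\circ\le C\Omega(d)$ by (15) and (8). These bounds give (18), in both orders, and smoothness.

**(iii) If (16) fails, there is a clock in $E^{22}$.** Write $q=(v,z,y)\in E^{18}\times E^3\times E^1$, and split $p$ accordingly. The component $v$ will travel between points of $\gamma$ while $z$ oscillates. The component $y$ will separate different scales.

*Labels.* Fix
$$N=1200^2,\qquad \eta=1-\cos(\pi/N),\qquad \epsilon=\frac{\eta}{4(N+9)}.$$
The labels are $0$ and the $2N$ distinct vectors $\zeta_l^\pm=(\pm e(\pi l/N),1)$, $0\le l<N$. The permitted transitions are
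$$0\to0,\qquad 0\to\zeta_l^+,\qquad \zeta_l^\pm\to\zeta_l^\mp,\qquad \zeta_l^\pm\to0.$$
For a permitted transition $\zeta\to\zeta'$ and any label $\zeta''\ne\zeta$, direct computation gives
$$(\zeta-\zeta',\zeta''-\zeta)\le\begin{cases}0,&\zeta=0,\\-\eta,&\zeta\ne0.\end{cases} \tag{20}$$

*Blocks.* For $R=1/2,1/4,\dots$, block $R$ consists of the consecutive indices with $R\le\rho_k<2R$. Put
$$\delta_R=\epsilon R,\qquad s_R=s(\delta_R),\qquad \sigma_R=\omega(s_R),\qquad \mu_R=s_R/\sigma_R=\delta_R/\sigma_R^2.$$
Discard the finitely many blocks with $\mu_R<4R$. Cut each remaining block into consecutive groups, closing a group when its multipliers first sum to at least $2\mu_R$. Each complete group has sum in $[2\mu_R,3\mu_R]$. If there are $n_R$ complete groups, then
$$3\delta_R(n_R+1)\ge\sigma_R^2\sum_{k\text{ in block }R}\rho_k.$$
By (8) and concavity, $\sigma_R\ge(\epsilon/2)\,\omega(s(\rho_k))$ in the block. Since (16) fails and $\sum\delta_R<\infty$, we get $\sum\delta_Rn_R=\infty$.

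Let $h_R=\min\{n_R-1,\lfloor1/\delta_R\rfloor\}$, and call the block *active* if $h_R\ge1$. The sum of $h_R\delta_R$ over active blocks is still infinite. In an active block, call the first $h_R$ groups *hops* and the next group the *exit*. All other indices are idle, with $p^k=0$.

*Motion.* Start with $\theta=0$ and $q=(\gamma(0),0,0)$. A hop begins at a point $(\gamma(\theta),0,y)$. Let $l$ be its number within the block, modulo $N$.

- Its first step moves only $z$, to $R\zeta_l^+$.
- Its remaining steps move $v$ to $\gamma(\theta+\delta_R)$ with a constant vector $p_v$. Meanwhile $z$ alternates between $R\zeta_l^+$ and $R\zeta_l^-$, except that the last step returns it to $0$.
- The value $\theta_k$ equals $\theta$ during the hop and becomes $\theta+\delta_R$ at its endpoint.

The multipliers after the first step sum to at least $\mu_R$. Hence during the hop
$$\|p_v^k\|\le\sigma_R,\qquad \|p_z^k\|\le2,\qquad \|v^k-\gamma(\theta_k)\|\le s_R. \tag{21}$$
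During the exit only $y$ moves, with $p_y=-\sigma_R$. It increases by an amount in $[2s_R,3s_R]$. By (8), $\sum s_R<\infty$. Thus the motion is bounded, $\theta_k\to\infty$ and $\theta_{k+1}-\theta_k\to0$.

An idle index has the same position as the start of the next active block. We count it as a hop index of that block.

*Values.* Let $Y$ be the continuous piecewise linear function with $Y(0)=0$ and slope $-\sigma_R$ on the interval traversed by the exit of block $R$. It is convex and decreasing. From block $R$ onward it decreases by at most $6\delta_R$.

Call $k$ *raised* if $z^k\ne0$. Put $V_k=Y(y^k)+W_k$, where
$$W_k=\begin{cases}\eta R/4+(p_v^k,\,v^k-\gamma(\theta_k)),&k\text{ raised, in block }R,\\ 0,&\text{otherwise.}\end{cases}$$

*Verification of (18).* Let $d=\|q^j-q^i\|$. Consider first the contribution
$$\Delta^y=Y(y^j)-Y(y^i)-p_y^i(y^j-y^i).$$
If $i$ is an exit index, then $\Delta^y\ge0$ by convexity. If $i$ is a hop index of block $R$, then $\Delta^y\ge-6\delta_R$, and $\Delta^y$ is negative only when $y^j>y^i$.

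Suppose that $y^j>y^i$ and that the hop index $i$ is not raised. If $j$ is in a later block, then $d\ge2s_R$. Otherwise $j$ is in the exit of the same block, so $\delta_R\le\theta_j-\theta_i\le1$ and $d\ge s_R/400$. Consequently
$$\Delta^y\ge\begin{cases}-C\Omega(d),&i\text{ not raised},\\-6\delta_R,&i\text{ raised, in block }R.\end{cases} \tag{22}$$

If neither index is raised, then $\Delta_{ij}=\Delta^y$ and $v=\gamma(\theta)$ at both. Inequality (18) follows from (15) and (22).

Otherwise let $R$ be the largest scale of a raised index in the pair. The bounds (21) then hold at both indices. There are two cases.

*Case $d\ge s_R$.* Here $\epsilon R\le\Omega(d)$ and $\sigma_Rd\le\Omega(d)$. So $W_i$, $W_j$, $(p_z^i,z^j-z^i)$ and $(p_v^i,v^j-v^i)$ are all $O(\Omega(d))$. Also $\|\gamma(\theta_j)-\gamma(\theta_i)\|\le3d$, whence $|\theta_j-\theta_i|_\circ\le C\Omega(d)$. Together with (22), this gives (18).

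*Case $d<s_R$.* Now $\|\gamma(\theta_j)-\gamma(\theta_i)\|<3s_R$. By (15) and (8),
$$|\theta_j-\theta_i|_\circ<N\delta_R. \tag{23}$$
If both indices are raised, they belong to one block, since otherwise $|y^j-y^i|\ge2s_R$. Thus in every case $z^i=R\zeta$ and $z^j=R\zeta''$ for some labels $\zeta,\zeta''$.

Suppose that $\zeta=\zeta''$. Then both indices are raised and their hop numbers agree modulo $N$. As $\theta$ varies by at most one in a block, (23) puts them in the same hop. There $\Delta_{ij}=0$ and $\theta_i=\theta_j$, so (18) holds.

Suppose that $\zeta\ne\zeta''$. We estimate the term $-(p_z^i,z^j-z^i)$ together with the constants $\eta R/4$ in $W_j-W_i$.

- If $\zeta=0$, the term is nonnegative by (20), and the constants contribute $\eta R/4$.
- If $\zeta\ne0$, the term is at least $\eta R^2/\rho_i\ge\eta R/2$, and the constants contribute at least $-\eta R/4$.

Each of the at most three remaining products involving $p_v$ is bounded in absolute value by $\sigma_Rs_R=\delta_R$. By (22),
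$$\Delta_{ij}\ge\eta R/4-9\delta_R-C\Omega(d)=N\delta_R-C\Omega(d).$$
With (23), this proves (18).

Parts (i)–(iii) give both necessity statements. Q.E.D.

## 5. COMPUTATIONAL ASPECTS

The direction in (7) solves a linear-quadratic control problem for the linearized system. It is therefore found by one backward and one forward sweep. Only one subgradient of $f$ is needed per iteration, and it remains to choose the multipliers.

For power moduli, Theorem 2 gives the following exact conditions on nonincreasing sequences satisfying (4).

| Modulus | Reliable for $\mathcal W(\omega)$ | Reliable for $\mathcal S(\omega)$ |
|---|---|---|
| $r^\alpha$, $0<\alpha<1$ | $\sum\rho_k^{(1+3\alpha)/(1+\alpha)}<\infty$ | $\sum\rho_k^{(1+\alpha)/(1-\alpha)}<\infty$ |
| $r$ | $\sum\rho_k^2<\infty$ | always |

Thus, for such sequences, the familiar square-summability condition for a quadratic residual is necessary, even with exact subgradients.

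**Corollary.** (a) The multipliers $\rho_k=1/(k+1)$ are reliable for $\mathcal W(\omega)$, and likewise for $\mathcal S(\omega)$, if and only if
$$\int_0^1\frac{\omega(r)^2}{r}\,dr<\infty.$$

(b) For every sequence satisfying (4), monotone or not, there is a problem with linear dynamics and a continuously differentiable, compactly supported cost on which a bounded run has a nonstationary limit point.

*Proof.* (a) For any $b,p>0$, the integral converges exactly when $\sum\omega(bk^{-p})^2/k$ does. Since $s(1/k)\le s(1)k^{-1/2}$, its convergence implies (16).

If it diverges, so does $\sum\omega(k^{-2})^2/k$, even when restricted to the indices with $\omega(k^{-2})\ge1/k$. For all large such indices $r(1/k)\ge\omega(k^{-2})/k\ge k^{-2}$. Hence $\Omega(r(1/k))\ge\omega(k^{-2})^2/k$, and (17) fails.

(b) Choose positive $\alpha_k\to0$ with $\sum\rho_k\alpha_k^2=\infty$. There is a modulus with $\omega(\rho_k\alpha_k)\ge\alpha_k$ for all $k$: majorize the function $r\mapsto\sup\{\alpha_k:\rho_k\alpha_k\le r\}$.

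Put $\theta_0=0$ and $\theta_{k+1}=\theta_k+\rho_k\alpha_k^2$, and define $q^k,p^k,V_k$ as in (ii). By (15), $\|p^k\|\le\alpha_k+\alpha_k^2\to0$. Each $q^k$ has a positive distance $d_k$ from the others. As before, there is a modulus $\tilde\omega\ge\omega$ with $\tilde\omega(d_k)\ge\|p^k\|$. We obtain a smooth clock for $\tilde\omega$, and (i) applies. Q.E.D.

So the theorem of [1] cannot be repaired just by writing "stationary" for "optimal", whichever sequence satisfying (4) is prescribed. It can be repaired by letting the multipliers respond to the values of $J$. Step regulation for weakly convex functions goes back to [19], and descent methods that combine several subgradients are known to need no Sard condition [20]. The following rule keeps the direction (7) unchanged.

In stage $j=0,1,\dots$ use the multiplier $\rho=2^{-j}$. Let $J_{\min}$ be the least value of $J$ seen in this stage, including its starting point. Accept a trial point $u^+$ from (7) if
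$$J(u^+)\le J_{\min}+\sqrt\rho.$$
End the stage at the first rejection or after $2^j$ accepted steps. Start the next stage from the current point.

**Theorem 3.** Let the problem belong to $\mathcal W(\omega)$ for some modulus, which need not be known. Under this rule, every limit point of the sequence of current points is stationary. Neither boundedness nor a condition on stationary values is required.

*Proof.* If $u^k$ belongs to stage $j$ and $l\ge k$, then
$$J(u^l)\le J(u^k)+\sum_{i\ge j}2^{-i/2}.$$
Thus $J(u^k)$ has a limit in $[-\infty,\infty)$. Suppose that $\bar u$ is a nonstationary limit point. Then $J(u^k)\to J(\bar u)$.

If the multipliers of the accepted steps have infinite sum, Lemma 3 gives a contradiction.

Suppose their sum is finite. The directions are bounded near $\bar u$, so all late current points and trial points lie in the ball of Lemma 2. In a late stage, apply (13) from the point attaining $J_{\min}$ to the trial point:
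$$J(u^+)\le J_{\min}+C\rho\le J_{\min}+\sqrt\rho.$$
No late trial is therefore rejected. Each late stage then adds one to the sum of the accepted multipliers, which is again a contradiction. Q.E.D.
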